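# The Range of the Parameter β in Fixed Point Theorems for Modified Generalized α-Nonexpansive Mappings on Convex Subsets of Hilbert and Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the values of β for which modified generalized α-nonexpansive self-mappings of convex sets have fixed points, without assuming continuity. For every α ∈ [0,1), a fixed point exists on a bounded closed convex subset of a Hilbert space when β ≥ 1/4, and 1/4 is best possible for α = 0. On compact convex subsets of Banach spaces and on bounded closed convex subsets of uniformly convex spaces, β ≥ 0.282 suffices. On the other hand, for every β < 0.26 and all sufficiently small α, we construct a fixed point free mapping on a polytope in a uniformly convex space of dimension 101. Thus the threshold depends on the geometry of the space. On compact intervals we determine the admissible pairs (α,β) exactly. For condition $(C_\lambda)$, where λ = 1 − β, these results settle in Hilbert spaces the range 1/2 < λ ≤ 3/4 left open by Betiuk-Pilarska and Wiśnicki, and reduce it to 0.718 < λ ≤ 0.74 in uniformly convex spaces.

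*2020 Mathematics Subject Classification.* 47H09, 47H10, 46B20.

*Key words and phrases.* Modified generalized α-nonexpansive mapping, Condition $(C_\lambda)$, Fixed point, Demiclosedness principle.

## 1. Introduction

Let $C$ be a nonempty subset of a real Banach space $X$ and let $T:C\to C$. A sequence $\{x_n\}$ in $C$ is an approximate fixed point sequence (a.f.p.s.) if $\|x_n-Tx_n\|\to0$. Iterative methods produce such sequences, and one then has to pass from the sequence to a fixed point. For a discontinuous mapping this can fail even when the sequence converges in norm.

In 2008, Suzuki [9] introduced condition (C), which is the case $\lambda=\frac12$ of

$$\lambda\|x-Tx\|\le\|x-y\|\quad\Longrightarrow\quad\|Tx-Ty\|\le\|x-y\|. \tag{1.1}$$

He obtained fixed point theorems in which continuity plays no role.

In 2011, García-Falset, Llorens-Fuster and Suzuki [4] studied (1.1) for $\lambda\in(0,1)$ under the name of condition $(C_\lambda)$. Their Example 6 shows that fixed points may fail to exist when $\lambda>\frac34$. Llorens-Fuster and Moreno-Gálvez [6] obtained fixed points of continuous $(C_\lambda)$ mappings on weakly compact convex sets in spaces with normal structure.

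In 2013, Betiuk-Pilarska and Wiśnicki [3] treated further classes of spaces, including the uniformly nonsquare ones. They too assumed continuity whenever $\lambda>\frac12$.

**Remark 1.1.** It is pointed out in [3, Remark 4.3] that the need for continuity is unclear for $\lambda\in(\frac12,\frac34]$. We know of no later result that decides any part of this range.

In 2017, Pant and Shukla [7] extended condition (C) to generalized α-nonexpansive mappings. In 2023, Akutsah, Mebawondu, Pillay, Narain and Igiri [1] called $T$ a *modified generalized α-nonexpansive mapping* if, for some $\alpha,\beta\in[0,1)$, the inequality $(1-\beta)\|x-Tx\|\le\|x-y\|$ implies

$$\|Tx-Ty\|\le\alpha\|Tx-y\|+\alpha\|Ty-x\|+(1-2\alpha)\|x-y\|. \tag{1.2}$$

The choice $\beta=\frac12$ gives the class of [7], and $\alpha=0$ gives condition $(C_{1-\beta})$.

**Remark 1.2.** Theorem 3.7 and Lemma 4.2 of [1] pass from an a.f.p.s. to a fixed point with no restriction on β. They rest on arguments from [7], which concern $\beta=\frac12$. The example in [4] shows that some restriction is needed, so one may ask how far below $\frac12$ the parameter β can go.

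In view of Remarks 1.1 and 1.2, we prove the following for convex domains, with $\lambda=1-\beta$.

(i) In a Hilbert space, if $\lambda\le\frac34$, then for every α each norm limit in $C$ of an a.f.p.s. is a fixed point (Theorem 4.1).

(ii) In every Banach space the same holds if $\lambda\le0.718$ (Theorem 4.2).

(iii) On the real line the same holds for all mappings of the class if and only if $\alpha(3-6\beta+4\beta^2)\ge1-4\beta$ (Theorems 4.3 and 5.3).

(iv) For every $\lambda>0.74$ and all sufficiently small $\alpha\ge0$, there is a fixed point free mapping of the class, with a convergent a.f.p.s., on a compact convex subset of some $\ell_p^{101}$, $1<p<\infty$ (Theorem 5.6).

Statements (i) and (ii) yield fixed point theorems and a demiclosedness principle (Theorem 5.1). By (iv), the Hilbert space constant $\frac34$ is not valid in all uniformly convex spaces. We do not determine the exact constant for Banach spaces, which lies between $0.718$ and $0.74$.

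## 2. Preliminaries

From now on, $C$ is nonempty and convex, $\alpha\in[0,1)$, $\lambda\in(0,1]$, and

$$\mu=1-\lambda,\qquad k=\frac{\alpha}{1-\alpha},\qquad d(x)=\|x-Tx\|.$$

We write $T\in\mathcal M(\alpha,\lambda)$ if $T:C\to C$ satisfies (1.2) whenever $\lambda d(x)\le\|x-y\|$. These classes increase with λ.

**Definition 2.1.**

(i) Points $x,y\in C$ are *linked* if $\|x-y\|\ge\lambda\min\{d(x),d(y)\}$.

(ii) A point $p\in C$ is a *false fixed point* of $T$ if $p$ is the norm limit of an a.f.p.s. and $Tp\ne p$.

Since (1.2) is symmetric, $T\in\mathcal M(\alpha,\lambda)$ exactly when (1.2) holds for all linked pairs. In a Hilbert space we have

$$\|x-(1-\gamma)a-\gamma b\|^2=(1-\gamma)\|x-a\|^2+\gamma\|x-b\|^2-\gamma(1-\gamma)\|a-b\|^2. \tag{2.1}$$

**Lemma 2.2** (Goebel and Kirk [5]; see also [9]). *Let $0<\lambda<1$ and let $\{x_n\},\{z_n\}$ be bounded sequences in $X$ with $x_{n+1}=(1-\lambda)x_n+\lambda z_n$ and $\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|$. Then $\|x_n-z_n\|\to0$.*

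A mapping $T$ satisfies *condition (L)* if every nonempty closed convex $T$-invariant subset of $C$ contains an a.f.p.s. and

$$\limsup_{n\to\infty}\|x_n-Tx\|\le\limsup_{n\to\infty}\|x_n-x\| \tag{2.2}$$

for every a.f.p.s. $\{x_n\}$ and every $x\in C$.

**Lemma 2.3** ([6]). *If $X$ has normal structure, $C$ is weakly compact and convex, and $T:C\to C$ satisfies condition (L), then $T$ has a fixed point.*

## 3. Mappings with a False Fixed Point

In this section, we derive an inequality which every mapping with a false fixed point must satisfy. Let $T\in\mathcal M(\alpha,\lambda)$. The first two lemmas do not require a false fixed point.

**Lemma 3.1.** *Let $y,w$ be linked, $z=Ty$, $\tau=\|w-z\|$ and $\rho=\|w-y\|$. Then*

$$\|Tw-z\|\le\alpha\|Tw-y\|+\alpha\tau+(1-2\alpha)\rho, \tag{3.1}$$

$$\|Tw-z\|\le(1-k)\rho+k(d(y)+\tau), \tag{3.2}$$

$$\|Tw-y\|\le\rho+(1+2k)d(y). \tag{3.3}$$

*Moreover, for all $y\in C$ and $\gamma\in[\lambda,1]$,*

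$$d((1-\gamma)y+\gamma Ty)\le(1+2k(1-\gamma))\,d(y). \tag{3.4}$$

*In particular, $d(Ty)\le d(y)$.*

*Proof.* Inequality (3.1) is (1.2). Inserting $\|Tw-y\|\le\|Tw-z\|+d(y)$ gives (3.2), and then $\tau\le\rho+d(y)$ gives (3.3). For $w=(1-\gamma)y+\gamma Ty$ we have $\rho=\gamma d(y)$ and $\tau=(1-\gamma)d(y)$. This point is linked with $y$, so (3.4) follows from (3.2) and $d(w)\le\tau+\|Tw-z\|$. □

The next lemma is known for $\alpha=0$ [4]. For $\alpha>0$ it adapts asymptotic regularity results of Bae [2] and of [8].

**Lemma 3.2.** *Let $(\alpha,\lambda)\ne(0,1)$. Put $V=T$ if $\alpha>0$, and $V=\mu I+\lambda T$ if $\alpha=0$. Every bounded orbit $x_n=V^nx$ is an a.f.p.s. for $T$.*

*Proof.* Consecutive terms are linked, so for $\alpha=0$ Lemma 2.2 applies.

Let $\alpha>0$. Then $d(x_n)$ decreases to some δ. Suppose that $\delta>0$ and put $D_{n,j}=\|x_{n+j}-x_n\|$. We claim that $\lim_nD_{n,j}=j\delta$ for every $j$, which contradicts boundedness.

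The claim is clear for $j=0,1$. Assume it for $j-1$ and $j$, where $j\ge1$. Then $x_n$ and $x_{n+j}$ are linked for large $n$, and (1.2) gives

$$\alpha D_{n,j+1}\ge D_{n+1,j}-\alpha D_{n+1,j-1}-(1-2\alpha)D_{n,j}\longrightarrow\alpha(j+1)\delta .$$

The triangle inequality gives $\limsup_nD_{n,j+1}\le(j+1)\delta$, completing the induction. □

For the rest of this section, suppose that $(\alpha,\lambda)\ne(0,1)$ and that $T$ has a false fixed point. After a translation and a dilation, this point is $0$ and $q=T0$ has norm one. Each $x\ne0$ is linked with all but finitely many terms of an a.f.p.s. tending to $0$. Hence (3.3) gives

$$\|Tx\|\le\|x\|\qquad(x\ne0). \tag{3.5}$$

Call $x$ *admissible* if it is linked with $0$, that is, if $\|x\|\ge\lambda\min\{1,d(x)\}$. The point $0$ is not admissible. For admissible $x$,

$$\|Tx-q\|\le\alpha\|x-q\|+\alpha\|Tx\|+(1-2\alpha)\|x\|\le\alpha\|x-q\|+(1-\alpha)\|x\|. \tag{3.6}$$

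Define

$$m(x)=\max\{(1-\alpha)\|x\|,\ \alpha\|x-q\|+(1-2\alpha)\|x\|\},\qquad \Phi(x)=(1+\alpha)\lambda d(x)+m(x).$$

For $\alpha\le\frac12$ we shall use the bound

$$m(x)\le\alpha b+(1-2\alpha)a\quad\text{if }\|x\|\le a\le b\text{ and }\|x-q\|\le b. \tag{3.7}$$

**Lemma 3.3.** *If $x$ is admissible, then*

$$(1+\alpha)\|Tx\|\ge1-m(x),\qquad m(Tx)\le m(x),\qquad \|x-q\|-\|x\|\le\frac{d(x)}{1-\alpha}.$$

*Proof.* By (3.6), $\|Tx-q\|-\alpha\|Tx\|\le m(x)$. Since $\|Tx-q\|\ge1-\|Tx\|$, the first inequality follows. Next, $(1-\alpha)\|Tx\|\le m(x)$ by (3.5), and so

$$\alpha\|Tx-q\|+(1-2\alpha)\|Tx\|=\alpha\big(\|Tx-q\|-\alpha\|Tx\|\big)+(1-\alpha)^2\|Tx\|\le m(x).$$

The third inequality follows from (3.6) and $\|Tx-q\|\ge\|x-q\|-d(x)$. □

**Lemma 3.4.** *Every admissible point $x$ satisfies $\Phi(x)\ge1$.*

*Proof.* Suppose that the set $A$ of admissible points with $\Phi<1$ is nonempty.

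We first show that $V(A)\subset A$. Let $x\in A$. Lemma 3.3 gives $\|Tx\|>\lambda d(x)\ge\lambda d(Tx)$ and $\Phi(Tx)\le\Phi(x)$, so $Tx\in A$. This settles the case $\alpha>0$.

Let $\alpha=0$. By (3.5) and (3.6), admissible points have norm at least $\frac12$. Hence $\lambda d(x)<1-\|x\|\le\frac12$. By (3.4), each $w$ on the segment $[Vx,Tx]$ has $d(w)\le d(x)$. If $\|w\|=\lambda d(x)$, then $w$ would be admissible with norm less than $\frac12$, which is impossible. As $\|Tx\|>\lambda d(x)$, continuity of the norm gives $\|Vx\|>\lambda d(x)$. Since also $\|Vx\|\le\|x\|$, we obtain $Vx\in A$.

Now let $R=\inf\{\|x\|:x\in A\}$, so that $(1-\alpha)R<1$. The mapping $V$ does not increase norms on $A$. By Lemma 3.2 there are therefore $x_n\in A$ with $\|x_n\|\to R$ and $d(x_n)\to0$. Lemma 3.3 gives $\limsup_n(\|x_n-q\|-\|x_n\|)\le0$, and in particular $R\ge\frac12$.

Fix $v\in(0,1)$ and put $w_n=vx_n$. For large $n$, the points $w_n$ and $x_n$ are linked. By (3.3) and the triangle inequality,

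$$\limsup_n d(w_n)\le2(1-v)R,\qquad\limsup_n\big(\|w_n-q\|-\|w_n\|\big)\le2(1-v)R.$$

Thus $\limsup_n\Phi(w_n)\le(1-\alpha)R+6(1-v)R$. If $v$ is close to $1$, then $w_n\in A$ for large $n$. But $\|w_n\|\to vR<R$, a contradiction. □

To contradict Lemma 3.4 we shall use points in the triangle with vertices $0$, $q$ and $T(\lambda q)$. Assume $\lambda\ge\frac12$ and put

$$y=\lambda q,\quad z=Ty,\quad r=\|z\|,\quad s=\|z-q\|,\quad d=d(y).$$

The point $y$ is admissible, so (3.5) and (3.6) give

$$r\le\lambda,\qquad 1-r\le s\le\lambda-\alpha(3\lambda-1-r)\le\lambda. \tag{3.8}$$

Let $L=\{x:\|x\|\le\lambda,\ \|x-q\|\le\lambda\}$, and let Δ be an upper bound for $\|x-y\|$ on $L$. Since $x-y=\mu x+\lambda(x-q)$, we may always take $\Delta=\lambda$. In a Hilbert space, (2.1) allows $\Delta^2=\lambda^2-\lambda\mu$.

**Lemma 3.5.** *If $z$ is admissible, then $\Phi(z)\le(1+\alpha)\max\{1-\alpha,\frac12\}\lambda\Delta+(1-\alpha)\lambda$.*

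*Proof.* Both $z$ and $Tz$ belong to $L$. By (3.1) with $w=z$, we have $d(z)\le\alpha\Delta+(1-2\alpha)d$. Using $d\le\Delta$ if $\alpha\le\frac12$, and $d\ge d(z)$ otherwise, we get $d(z)\le\max\{1-\alpha,\frac12\}\Delta$. Finally, $m(z)\le m(y)=(1-\alpha)\lambda$. □

## 4. Closedness Results

In this section, we exclude false fixed points. In each proof we suppose that one exists and keep the notation of Section 3. In particular, $\tau=\|w-z\|$ and $\rho=\|w-y\|$ for the point $w$ under consideration.

**Theorem 4.1.** *Let $C$ be a convex subset of a Hilbert space, $\alpha\in[0,1)$ and $\lambda\le\frac34$. Then no $T\in\mathcal M(\alpha,\lambda)$ has a false fixed point.*

*Proof.* We may take $\lambda=\frac34$ and $\Delta=\sqrt{3/8}<0.6125$. By (2.1) and (3.8),

$$d^2=\tfrac14r^2+\tfrac34s^2-\tfrac3{16},\qquad s\le\tfrac34-\alpha(\tfrac54-r)\le\tfrac34-\tfrac\alpha2. \tag{4.1}$$

Suppose first that $\alpha\ge\frac14$. Then $s\le\frac58$ and $r\ge\frac38$, so $d^2\le\frac14r^2+\frac{27}{256}\le r^2$. As $d(z)\le d$, the point $z$ is admissible. Since $\lambda\Delta<0.46$, Lemma 3.5 bounds $\Phi(z)$ by $\frac{15}{16}(0.46)+\frac9{16}$ if $\alpha\le\frac12$, and by $0.46+\frac38$ otherwise. Both numbers are less than $1$, contrary to Lemma 3.4.

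Now let $\alpha<\frac14$, so that $k\le\frac43\alpha<\frac13$. It suffices to find an admissible $w$ with

$$\|w\|\le\tfrac9{16},\qquad\|w-q\|\le\tfrac{13}{16},\qquad d(w)\le\tfrac{11}{20}, \tag{4.2}$$

because (3.7) then gives $\Phi(w)\le\frac{39}{40}+\frac\alpha{10}<1$.

*Case 1: $r\le\frac12$.* Take $w=\frac14y+\frac34z=\lambda(z+\frac14q)$. The first two bounds in (4.2) are immediate. By (4.1), $s\le\frac34(1-\alpha)$ and $d^2\le\frac{19}{64}(1-\alpha)^2$. Hence (3.4) gives

$$d(w)\le(1+\tfrac k2)d\le\tfrac{\sqrt{19}}8<\tfrac{11}{20}.$$

Moreover, $\langle z,q\rangle\ge1-s\ge\frac14+\frac34\alpha$. Therefore

$$\lambda^{-2}\|w\|^2=d^2+2\langle z,q\rangle-\tfrac12\ge d^2+\tfrac32\alpha\ge(1+\tfrac k2)^2d^2,$$

and $w$ is admissible.

*Case 2: $r>\frac12$.* Take $w=\lambda z$. Again the first two bounds in (4.2) are immediate. By (4.1), $d\le s$, so $\rho=\lambda s\ge\lambda d$ and $w$ is linked with $y$. Since $d+\tau\le\Delta+\frac3{16}<0.8$, inequality (3.2) gives

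$$\|Tw-z\|\le(1-k)\left(\tfrac9{16}-\tfrac38\alpha\right)+0.8k\le\tfrac9{16}+\tfrac\alpha{15}<0.58 .$$

By (2.1) and (3.5),

$$d(w)^2=\tfrac14\|Tw\|^2+\tfrac34\|Tw-z\|^2-\tfrac3{16}r^2\le\tfrac34(0.58)^2-\tfrac3{64}r^2<\tfrac14 .$$

Thus $d(w)<\frac12<r$, so $w$ is admissible and satisfies (4.2). □

**Theorem 4.2.** *Let $C$ be a convex subset of a Banach space, $\alpha\in[0,1)$ and $\lambda\le0.718$. Then no $T\in\mathcal M(\alpha,\lambda)$ has a false fixed point.*

*Proof.* We may take $\lambda=0.718$ and $\mu=0.282$. Put

$$D=\frac{\lambda^2}{1-\lambda\mu}=0.64640\ldots,\qquad\ell=\lambda D=0.46411\ldots,\qquad P=\mu r+\lambda s.$$

Then $D=\mu\ell+\lambda^2$, $(2\lambda-1)D<\mu$ and $d\le P$.

*Case 1: $r\le\ell$.* By (3.8), $1-\ell\le s\le\lambda-0.68\alpha$. Hence $\alpha<0.27$ and $P\le D-0.48\alpha$.

We move from $z$ towards $q$. For $w=z+u(q-z)$ with $0\le u\le\lambda$, we have $\tau=us$ and $w-y=\mu z+(\lambda-u)(z-q)$. Consequently

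$$\rho\le P-\tau,\qquad\|w\|\ge1-s+\tau .$$

At $u=\lambda$ we have $\|w\|\ge1-\lambda\mu>\ell$. Choose the least $u$ for which $\|w\|=\ell$ or $\rho=\lambda d$. Then $\|w\|\le\ell$ and $w$ is linked with $y$. Also $\tau\le\ell+s-1\le0.183(1-\alpha)$, so $k\tau\le0.183\alpha$. Since $k<1$, inequality (3.2) gives

$$d(w)\le\tau+\|Tw-z\|\le P+2k\tau\le D .$$

If $\|w\|=\ell$, this shows that $w$ is admissible. If $\rho=\lambda d$, then $\tau\ge\mu d$, and (3.2) gives $d(w)\le\tau+\lambda d+2k\tau$. Hence

$$\|w\|-\lambda d(w)\ge1-s+\mu\tau-\lambda^2d-2k\tau\ge\mu-(2\lambda-1)d>0,$$

and again $w$ is admissible. As $\|w-q\|\le\lambda$, inequality (3.7) yields $\Phi(w)\le2\ell+\alpha(\lambda-\ell)<1$, contrary to Lemma 3.4.

*Case 2: $r>\ell$.* Here

$$\lambda P\le\lambda\mu r+\lambda^3=r-(1-\lambda\mu)(r-\ell), \tag{4.3}$$

so $z$ is admissible. By Lemma 3.5, $\Phi(z)\le\frac89\lambda^2+\frac23\lambda<1$ if $\frac13\le\alpha\le\frac12$, and $\Phi(z)\le\lambda^2+\frac12\lambda<1$ if $\alpha\ge\frac12$. We may therefore assume that $\alpha<\frac13$, so $k<\frac12$.

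We now move from $z$ towards $0$. For $w=vz$ with $\lambda\le v\le1$, we have $\tau=(1-v)r$ and

$$\rho\le(v-\lambda)r+\lambda s=P-\tau. \tag{4.4}$$

Choose the largest $v\in[\lambda,1]$ for which $v=\lambda$, $vr=\ell$ or $\rho=\lambda d$. Then $w$ is linked with $y$ and $\tau\le r-\ell$. By (3.5),

$$d(w)\le(1-v)\|Tw\|+v\|Tw-z\|\le v(\tau+\|Tw-z\|). \tag{4.5}$$

From (3.2), (4.3) and $\lambda\le1-\lambda\mu$, we obtain $\lambda d(w)\le\lambda v(P+2k\tau)\le vr$. Thus $w$ is admissible.

Put $a=\|w\|\le\lambda v$ and $b=1-\mu v$. Then $a\le b$ and $\|w-q\|\le b$. By (3.6), $\|Tw-q\|\le\lambda v+\alpha(1-v)\le\lambda$. Hence $Tw\in L$ and $\|Tw-y\|\le\lambda$. Now (3.1), (3.7), (4.5) and $\alpha<\frac13$ give

$$\begin{aligned}\Phi(w)&\le(1+\alpha)\lambda v\big[(1+\alpha)\tau+\alpha\lambda+(1-2\alpha)\rho\big]+\alpha b+(1-2\alpha)a\\&\le\lambda v\big[(1+\tfrac73\alpha)\tau+\tfrac43\alpha\lambda+(1-\alpha)\rho\big]+\alpha b+(1-2\alpha)a .\end{aligned}$$

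The last expression is affine in α. It is therefore at most the larger of

$$\Phi_0=\lambda v(\tau+\rho)+a,\qquad\Phi_1=\lambda v\left(\tfrac{16}9\tau+\tfrac49\lambda+\tfrac23\rho\right)+\tfrac13(a+b).$$

If $a=\ell$, then $v\tau=(1-v)\ell$, and (4.4) gives $v\rho\le(v-\lambda)\ell+\lambda^2v$. Substitution yields $\Phi_0\le2\ell<1$ and $\Phi_1\le0.922+0.012v<1$.

Otherwise, either $v=\lambda$ and $\rho\le\lambda^2$, or $\rho=\lambda d\le\lambda\tau/\mu$. In both situations

$$\tau\le\lambda(1-v),\qquad\rho\le\frac{\lambda^2(1-v)}{\mu},\qquad a\le\lambda v.$$

Substitution yields

$$\Phi_0\le\frac{\lambda v(1-\lambda v)}{\mu}\le\frac1{4\mu}<1,\qquad\Phi_1\le1.8v(1-v)+0.375v+\tfrac13\le\frac{2.175^2}{7.2}+\tfrac13<1.$$

Hence $\Phi(w)<1$, contrary to Lemma 3.4. □

**Theorem 4.3.** *Let $C\subset\mathbb R$ be an interval and suppose that*

$$\alpha(4\lambda^2-2\lambda+1)\ge4\lambda-3. \tag{4.6}$$

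*Then no $T\in\mathcal M(\alpha,\lambda)$ has a false fixed point.*

*Proof.* Condition (4.6) excludes $(\alpha,\lambda)=(0,1)$ and is equivalent to $2(2\lambda-1)(1-\alpha\lambda)\le1+\alpha$. It always holds at $\lambda=\frac34$, so we may assume $\lambda\ge\frac34$. We may also assume $q=1$.

Let $x\in(0,\lambda]$ be admissible. By (3.5) and (3.6), $|Tx|\le x$ and

$$1-Tx\le\alpha+\alpha|Tx|+(1-3\alpha)x.$$

If $Tx<0$, this gives $(1-\alpha)(1+|Tx|)\le(1-3\alpha)x$, which is impossible. So $0\le Tx\le x$, and the same inequality becomes

$$d(x)\le\frac{1-\alpha}{1+\alpha}(2x-1).$$

In particular $x\ge\frac12$. Put $x'=x-\lambda d(x)$. By (3.4),

$$x'-\lambda d(x')\ge x-2\lambda(1+k\mu)d(x)\ge x-\frac{2\lambda(1-\alpha\lambda)}{1+\alpha}(2x-1)\ge\frac{\lambda-x}{2\lambda-1}\ge0 .$$

Thus $x'$ is an admissible point of $(0,\lambda]$. Starting from λ and repeating this step, we get a nonincreasing sequence of admissible points $x_n\in[\frac12,\lambda]$. Then $d(x_n)\to0$ and $m(x_n)\le(1-\alpha)\lambda<1$, contrary to Lemma 3.4. □

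## 5. Applications and Examples

### 5.1. Application to Fixed Points and Demiclosedness

**Theorem 5.1.** *Let $C$ be a nonempty convex subset of a Banach space $X$, $\alpha\in[0,1)$ and $T\in\mathcal M(\alpha,\lambda)$. Suppose that $\lambda\le0.718$, or that $X$ is a Hilbert space and $\lambda\le\frac34$. Then (2.2) holds for every bounded a.f.p.s., and:*

(i) *if $C$ is compact, then $T$ has a fixed point;*

(ii) *if $X$ has normal structure and $C$ is weakly compact, then $T$ has a fixed point; this covers bounded closed convex sets in uniformly convex spaces;*

(iii) *if $X$ has the Opial property, then every weak limit in $C$ of an a.f.p.s. is a fixed point;*

(iv) *if $X$ is uniformly convex, $C$ is closed, and $S:C\to C$ satisfies the same hypotheses as $T$, then $S$ and $T$ have a common fixed point whenever they have a common bounded a.f.p.s.*

*Proof.* Let $\{x_n\}$ be a bounded a.f.p.s. If $Tx=x$, then (2.2) is trivial. Otherwise, by Theorem 4.1 or 4.2, no subsequence converges to $x$. So $x$ and $x_n$ are linked for large $n$, and (3.3) gives (2.2).

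By Lemma 3.2, every nonempty bounded convex $T$-invariant set contains an a.f.p.s. A convergent subsequence gives (i), and Lemma 2.3 gives (ii). Statement (iii) follows from (2.2) and the Opial property. In (iv), the function $x\mapsto\limsup_n\|x_n-x\|$ has a unique minimizer on $C$, which is fixed by both mappings by (2.2). □

**Remark 5.2.** Parts (i) and (iv) justify Theorem 3.7 of [1] on convex sets, and the converse implication in Lemma 4.2 of [1], for $\beta\ge0.282$. In Hilbert spaces they do so for $\beta\ge\frac14$.

### 5.2. An Example on the Real Line

The following construction extends to $\alpha>0$ the phenomenon found in [4, Example 6].

**Theorem 5.3.** *Let $\alpha\in[0,1)$ and $\lambda\in(0,1]$. All mappings of class $\mathcal M(\alpha,\lambda)$ on compact intervals have fixed points if and only if (4.6) holds. If (4.6) fails, there is such a mapping with a false fixed point and no fixed point.*

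*Proof.* Sufficiency follows from Lemma 3.2 and Theorem 4.3.

Suppose that (4.6) fails. The function $(4\lambda-3)/(4\lambda^2-2\lambda+1)$ increases from $0$ to $\frac13$ on $[\frac34,1]$. So $\alpha<\frac13$, and equality holds in (4.6) at some $\lambda_0\in[\frac34,\lambda)$. Put

$$c=\frac1{\lambda_0}-1\le\frac13,\qquad d_0=\frac{(1-\alpha)(2\lambda_0-1)}{1+\alpha}=\frac{1-\alpha}{2(1-\alpha\lambda_0)}\le\frac12,\qquad z=\lambda_0-d_0\ge\frac14 .$$

Define $T$ on $[-\frac14,1]$ by

$$Tx=\begin{cases}1,&x=0,\\-cx,&x<\lambda_0,\ x\ne0,\\z,&x\ge\lambda_0.\end{cases}$$

This mapping has no fixed point, and $0$ is a false fixed point. A linked pair satisfies $|x-y|>\lambda_0\min\{d(x),d(y)\}$. We check (1.2) for such pairs.

For $x,y\ge\lambda_0$ it is trivial. For nonzero $x,y<\lambda_0$, the right side of (1.2) is at least $(1-\alpha-\alpha c)|x-y|\ge c|x-y|$. A nonzero $x<\lambda_0$ has $\lambda_0d(x)=|x|<\lambda_0$, so it is not linked with $0$. For $0$ and $y\ge\lambda_0$, inequality (1.2) reads $1-z\le\alpha+\alpha z+(1-3\alpha)y$. This is an equality at $y=\lambda_0$ and so holds for $y\ge\lambda_0$.

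Finally, let $0\ne x<\lambda_0\le y$. Then $Ty-Tx=z+cx>0$, and the right side of (1.2) exceeds the left by at least

$$\Psi(x,y)=(1-\alpha)y-(1+\alpha)z-Bx,\qquad B=(1-\alpha)c+1-3\alpha\in\big(0,2(1-\alpha)\big).$$

For $x_0=\lambda_0(1-d_0)\ge\lambda_0/2$, direct substitution gives

$$\Psi(x_0,\lambda_0)=d_0\big[4\lambda_0-3-\alpha(4\lambda_0^2-2\lambda_0+1)\big]=0 .$$

Since the pair is linked, $y-x>\lambda_0(y-z)$ or $y-x>|x|$. Each alternative implies $x-x_0\le\frac12(y-\lambda_0)$. Hence $\Psi(x,y)\ge(1-\alpha-\frac B2)(y-\lambda_0)\ge0$. □

**Remark 5.4.** The example can be placed on a segment in any nonzero Banach space. Thus $\frac34$ cannot be increased in Theorem 4.1 when $\alpha=0$. Also, Lemma 3.6 and Theorem 3.7 of [1] fail whenever $\alpha(3-6\beta+4\beta^2)<1-4\beta$.

### 5.3. An Example Below the Hilbert Space Threshold

We work first in $\mathbb R^{101}$ with the maximum norm. For $x=(t,g_1,\dots,g_{50},h_1,\dots,h_{50})$, call $t,h_1,\dots,h_{50}$ the *principal* coordinates, and put

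$$\theta=1-t,\qquad G_j=0.37-g_j,\qquad U_j=h_j-t+0.04 .$$

Let $K$ be the polytope defined by the following inequalities, for all $j$:

$$0\le\theta\le1.315,\qquad0.19\theta\le G_j\le\min\{\theta,0.74\},\qquad\frac1{50}\sum_{l=1}^{50}G_l\le0.42\theta, \tag{5.1}$$

$$\max\{0,\ 0.08(G_j-0.35\theta)\}\le U_j\le0.062\theta. \tag{5.2}$$

It contains $0$ and the point $q$ with $t=1$, $g_j=0.37$, $h_j=0.96$. For $x\in K$, these inequalities give the following facts.

- Every coordinate of $q-x$ lies in $[0,\theta]$, and every principal one lies in $[0.938\theta,\theta]$.
- We have $|g_j|\le0.37$, $g_j\ge t-0.63$ and $-0.04\le h_j-t\le0.042$.
- If $t>0.355$, then $\|x\|=t$. If $t\le0.355$, all principal coordinates lie in $[-0.355,0.355]$.

Let $c=\frac{13}{37}$, so that $1+c=1/0.74$. Set $T0=q$ and define $T$ at the other points of $K$ according to four types.

**Type I:** $t\ge0.74$. Choose $i$ with $g_i$ maximal. The coordinates $t$ and $h_i$ of $Tx$ equal θ, and its other principal coordinates equal $\theta-0.04$. Its coordinate $g_i$ equals $-0.37$, and its other $g$-coordinates equal $0.15$.

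**Type II:** $0.355<t<0.74$ and $g_j>-ct-0.02$ for all $j$. The principal coordinates of $Tx$ equal $-0.315$, and its $g$-coordinates equal $0$.

**Type III:** $0.355<t<0.74$ and $g_i\le-ct-0.02$ for some $i$. Choose such an $i$. The coordinate $h_i$ of $Tx$ equals $-ct-0.02$, its other principal coordinates equal $-ct+0.02$, and its $g$-coordinates equal $0$. Here $g_i\ge t-0.63$ forces $t\le0.4514$.

**Type IV:** $t\le0.355$ and $x\ne0$. Put $e=\min\{t-0.04,\ 0.48-t\}$. Replace each principal coordinate ξ by $-\max\{c\xi,e\}$. If $|g_i|=\|x\|$ for some $i$, replace one such $g_i$ by $-cg_i$. Replace all other $g$-coordinates by $0$.

The $g$-coordinates give points of type I a displacement larger than is possible on the line, which exempts more pairs from (1.1). The $h$-coordinates keep points of type III from being linked with $0$.

**Proposition 5.5.** *The mapping $T$ sends $K$ into $K$. For all $x,x'\in K$ we have $d(x)>0$, $\|Tx\|\le d(x)$, and*

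$$\|x-x'\|>0.74\min\{d(x),d(x')\}\quad\Longrightarrow\quad\|Tx-Tx'\|\le\|x-x'\|. \tag{5.3}$$

*Proof.* *Step 1: invariance.* The quantities $\theta,G_j,U_j$ at the point $Tx$ are as follows.

| Type of $x$ | θ | $G_j$ | $U_j$ |
|---|---|---|---|
| I | in $[0.74,1]$ | $0.74$ for $j=i$, otherwise $0.22$ | $0.04$ for $j=i$, otherwise $0$ |
| II | $1.315$ | $0.37$ | $0.04$ |
| III | in $[1.1,1.14]$ | $0.37$ | $0$ or $0.04$ |
| IV | in $[0.889,1.22]$ | $0.37$, except at most one value in $[0.24,0.5]$ | in $[0.025,0.055]$ |

For the last entry, note that $\xi\mapsto\max\{c\xi,e\}$ is $c$-Lipschitz and $0.042c<0.015$. Each row satisfies (5.1) and (5.2).

*Step 2: displacements.* Let $x$ be of type II, III or IV. If ξ is a coordinate of $x$, the corresponding coordinate of $Tx$ lies between $0$ and $-\xi$. For type IV this uses $e\le t-0.04\le\xi$ for principal ξ. Moreover,

$$0.74\,d(x)\ge\|x\|. \tag{5.4}$$

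For type IV, this is seen in a coordinate where the norm is attained. For type II, $d(x)\ge t+0.315\ge(1+c)t$. For type III, we have $G_i-0.35\theta\ge0.04+0.7t>0.25$, so $U_i\ge0.02$ by (5.2). Hence $d(x)\ge h_i+ct+0.02\ge(1+c)t$.

Let $y$ be of type I, with $\theta=\theta(y)\le0.26$ and $M=\max_jg_j(y)$. By (5.1), $M\ge0.37-0.42\theta>0.26$, and

$$0.74\,d(y)\ge0.74(M+0.37)\ge0.5476-0.3108\theta>0.46. \tag{5.5}$$

Since $\|Ty\|=0.37$ and $\|T0\|=d(0)=1$, we have $d(x)>0$ and $\|Tx\|\le d(x)$ on all of $K$.

Call a pair *active* if it satisfies the premise of (5.3), and write δ for its distance.

*Step 3: pairs containing $0$, and pairs of type I.* By (5.4), $0$ forms no active pair with a point of type II, III or IV. For $y$ of type I, $\|Ty-q\|=\theta(Ty)=\|y\|$, as required. Two points of type I are at distance at most $0.26$, so by (5.5) they are not active.

*Step 4: active pairs $x,x'$ of types II–IV.* By (5.4), $\delta>\min\{\|x\|,\|x'\|\}$. With the triangle inequality, this gives $\delta\ge\frac12\max\{\|x\|,\|x'\|\}$.

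Fix a coordinate. Let $\xi,\xi'$ be its values at $x,x'$, and $\zeta,\zeta'$ its values at $Tx,Tx'$. If $\xi\xi'\le0$, then $|\zeta-\zeta'|\le|\xi-\xi'|\le\delta$. Otherwise $\zeta\zeta'\ge0$, and by symmetry we may assume $|\zeta|\ge|\zeta'|$. Then $|\zeta-\zeta'|\le|\zeta|$, so we are done if $|\zeta|\le\frac12\|x\|$.

In the remaining case the coordinate is principal, $x$ is of type II or IV, and $0<-\zeta\le\min\{t-0.04,\ 0.315\}$. There are three possibilities.

- If $t'\le0.26$, then $-\zeta'\ge t'-0.04$, so $|\zeta-\zeta'|\le t-t'\le\delta$.
- If $t\le0.26<t'$, then $\delta>t>|\zeta|$.
- If $t,t'>0.26$, then $0.74\min\{d(x),d(x')\}\ge0.355$. This follows from (5.4) for types II and III, and from $d(x)\ge t+e=0.48$ for type IV. Again $\delta>|\zeta|$.

*Step 5: active pairs with $y$ of type I and $x$ of types II–IV.* Let θ, $M$ and the chosen index $i$ refer to $y$, and let $t$ refer to $x$. By (5.4) and (5.5),

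$$\delta>\min\{0.46,\|x\|\},\qquad\delta\ge0.74-t\ge0.74-\|x\|. \tag{5.6}$$

In particular $\delta\ge0.37$.

The $g$-coordinates of $Tx$ have modulus at most $0.13$. So those of $Ty-Tx$ have modulus at most $0.37$, unless $g_i(Tx)>0$, when the bound is $0.5$. In that case $g_i(x)=-\|x\|$, whence $\delta\ge0.26+\|x\|$. Together with (5.6), this gives $\delta\ge0.5$.

The principal coordinates of $Ty-Tx$ are at least $-0.04-0.13>-\delta$. It remains to bound them from above.

If $x$ is of type IV, then $\max\{c\xi,e\}\le0.48-t$ for principal ξ. So they are at most $0.74-t\le\delta$.

If $x$ is of type III, then (5.6) gives $\delta\ge\max\{t,0.74-t\}\ge0.24+ct$. They are at most $0.24+ct$, except for the coordinate $h_i$ when $i$ is also the index chosen for $x$. That coordinate is at most $0.28+ct\le M-g_i(x)\le\delta$.

If $x$ is of type II, they are at most $\theta+0.315$, and

$$0.74\,d(x)\ge0.74(t+0.315)>0.495. \tag{5.7}$$

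For $\theta\le0.17$, inequalities (5.5) and (5.7) give $\delta>0.49>\theta+0.315$.

We finish by showing that for $x$ of type II and $\theta>0.17$ the pair is not active. All coordinates of $x-y$ are at most $\theta\le0.26$. The principal coordinates of $y-x$ are at most

$$0.645-0.938\theta\le\min\{0.495,\ 0.5476-0.3108\theta\}.$$

The $g$-coordinates of $y-x$ are at most $M+\gamma$, where $\gamma=\min\{ct+0.02,\ 0.63-t\}\le0.18$. By (5.1), $M\le0.37-0.19\theta<0.34$. Therefore

$$M+\gamma\le M+0.18\le0.74(M+0.37),\qquad M+\gamma\le0.36+ct\le0.74(t+0.315).$$

By (5.5) and (5.7), $\delta\le0.74\min\{d(x),d(y)\}$, as claimed. □

**Theorem 5.6.** *For every $\lambda\in(0.74,1]$ there are $p\in(1,\infty)$, $\alpha_0>0$ and a mapping $S:K\to K$ which has a convergent a.f.p.s., has no fixed point, and belongs to $\mathcal M(\alpha,\lambda)$ in $\ell_p^{101}$ for every $\alpha\in[0,\alpha_0]$.*

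*Proof.* Choose $p$ so that $\omega=101^{1/p}$ satisfies $\lambda\omega^{-3}>0.74$. Then $\|\cdot\|_\infty\le\|\cdot\|_p\le\omega\|\cdot\|_\infty$. Put $S=\omega^{-2}T$. Since $K$ is convex and contains $0$, we have $S(K)\subset K$.

Keep the notation $d(x)=\|x-Tx\|_\infty$. From $\|Tx\|_\infty\le d(x)$ we get $\|x-Sx\|_\infty\ge\omega^{-2}d(x)>0$, so $S$ has no fixed point. For $n\ge3$ we have $\|S(q/n)\|_\infty\le1/n$, so $\{q/n\}$ is an a.f.p.s.

If $\lambda\|x-Sx\|_p\le\|x-y\|_p$, then $\|x-y\|_\infty\ge\lambda\omega^{-3}d(x)>0.74\,d(x)$. By (5.3),

$$\|Sx-Sy\|_p\le\omega^{-1}\|x-y\|_p .$$

This implies (1.2) for $0\le\alpha\le\alpha_0=\frac12(1-\omega^{-1})$. □

**Remark 5.7.** Let $\lambda_*$ be the supremum of those λ for which every $(C_\lambda)$ self-mapping of a compact convex subset of a Banach space has a fixed point. Theorems 5.1 and 5.6 give

$$0.718\le\lambda_*\le0.74,$$

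in place of the bounds $\frac12\le\lambda_*\le\frac34$ from [9] and [4]. The same estimate holds for bounded closed convex subsets of uniformly convex spaces, whereas the corresponding constant for Hilbert spaces is exactly $\frac34$. The exact value of $\lambda_*$ remains open.
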